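\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}}
\begin{document}

\begin{center}
{\Large\bf Efficient Conditional Copula Estimation by Functional Principal Components of Arbitrary Rank}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} Djaloud and Seck (2024) proposed to estimate a conditional copula through its Karhunen--Lo\`eve expansion. Their limit theorem takes the unobservable conditional copulas as data. It also requires finitely many components, distinct eigenvalues, and scores estimated faster than $n^{-1/2}$. We construct an estimator from the ordinary sample, with unknown margins and a multivariate covariate, and obtain its weak limit without these requirements. The limit is the classical conditional empirical copula process minus its conditional expectation given its part orthogonal to the principal components. It is never more dispersed than the limit of the kernel estimators, and it is strictly less dispersed for every exchangeable family with full support. It attains a local asymptotic minimax bound that applies even to estimators which know the principal components.

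\medskip
\noindent\textbf{Keywords.} conditional copula; Karhunen--Lo\`eve expansion; local ranks; weak convergence; asymptotic efficiency.

\subsection*{1. Introduction}

Let $(Y_1,Y_2)$ be a random pair observed together with a covariate $X\in[0,1]^d$ of density $f$. Write $H_x$ for its distribution function given $X=x$, and $F_{1x},F_{2x}$ for the margins of $H_x$. When these are continuous, the conditional copula $C_x$ of \cite{patton} is determined by
\[
H_x(y_1,y_2)=C_x(F_{1x}(y_1),F_{2x}(y_2)).
\]
We wish to estimate $C_x$ from an i.i.d.\ sample $\{(Y_{1i},Y_{2i},X_i)\}_{i=1}^n$.

The standard estimators are those of Gijbels \textit{et al.}\ \cite{gvo11}. They take the copula of a kernel-weighted empirical distribution, with or without a preliminary adjustment of the margins. Their weak convergence is proved in \cite{vog11} for $d=1$ and in \cite{gov12} for multivariate covariates. With kernel $\mathcal K$ and bandwidth $h$, the error multiplied by $\sqrt{nh^d}$ converges, apart from a bias, to $\sqrt{\nu_x}\,\CC_x$, where
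\begin{equation}\label{classical}
\nu_x=\frac{\int\mathcal K^2}{f(x)},\qquad
\CC_x(\bu)=\mathbb B_x(\bu)-\partial_1C_x(\bu)\mathbb B_x(u_1,1)-\partial_2C_x(\bu)\mathbb B_x(1,u_2),
\end{equation}
and $\mathbb B_x$ is a $C_x$-Brownian bridge. These estimators use only observations near $x$. The partial copula $\bar C=\E C_X$ is studied in \cite{gov15}. When $d=1$ and $C_x$ does not depend on $x$, Portier and Segers \cite{ps} estimate it at the rate $n^{-1/2}$, assuming more than three derivatives of the margins.

Djaloud and Seck \cite{ds} proposed to pool all covariate values through the expansion $C_x=\bar C+\sum_k\alpha_k(x)\varphi_k$ associated with the covariance operator $\Gamma$ of $C_X$. Their Theorem 4.1 asserts a Gaussian limit at the rate $n^{-1/2}$. Their estimator is computed from the curves $C_{X_i}$, which are not observed. The expansion must be finite, with distinct eigenvalues, and the scores $\alpha_k(x)$ must be estimated with error $o_P(n^{-1/2})$. The proof also uses the independence of the pair $(F_{1X}(Y_1),F_{2X}(Y_2))$ from $X$, which holds only when $\Gamma=0$.

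In this paper we remove these restrictions and show that principal components improve on (\ref{classical}). Let $\Pi^\perp$ be the projector onto the null space of $\Gamma$. We construct an estimator $\hat C_x$ from the sample alone such that
\begin{equation}\label{intro}
\sqrt{nh^d}\,(\hat C_x-C_x^h)\dto\sqrt{\nu_x}\,\WW_x,\qquad
\WW_x=\CC_x-\E[\CC_x\mid\Pi^\perp\CC_x],
\end{equation}
in the uniform norm on $[0,1]^2$. Here $C^h_x-C_x$ is the usual smoothing bias. The rate-optimal bandwidth is allowed, and the margins need only be H\"older continuous in $x$. For a scalar covariate and a copula with two derivatives in $x$, any H\"older exponent above $1/3$ suffices.

In finite rank, (\ref{intro}) holds at every interior $x$. In infinite rank it holds at almost every $x$, provided a ridge parameter tends to zero slowly enough. Without this proviso, every limit point is Gaussian and at least as concentrated as $\sqrt{\nu_x}\,\WW_x$. We also prove a matching efficiency bound, and a corrected form of the root-$n$ statement of \cite{ds}. Since we do not observe the curves, we need regularity conditions on the margins and on the derivatives of $C_x$ that \cite{ds} does not impose.

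Several ingredients have precedents. The form of our correction comes from matrix shrinkage \cite{em} and from the prediction of principal component scores by conditional expectation \cite{ymw}. Projection of a nonparametric regression onto an estimated finite-dimensional principal subspace is studied in \cite{kyky}. Sample splitting for quadratic functionals goes back at least to \cite{br}. To our knowledge, the limit (\ref{intro}) and its attainment with an unknown principal space of arbitrary dimension are new.

Section 2 gives the hypotheses and describes $\WW_x$. Section 3 constructs the estimator, and Section 4 contains the limit theorems. The calculations for local empirical copulas are in the Appendix.

\subsection*{2. The conditional copula process and its principal space}

Let $\HH=L^2([0,1]^2)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\mathcal C$ be the space of continuous functions on $[0,1]^2$, with norm $\|\cdot\|_\infty$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal S}$ the Hilbert--Schmidt norm. We set $(g\otimes g')\ell=\langle g',\ell\rangle g$ and $g\odot g'=(g\otimes g'+g'\otimes g)/2$. For a finite signed measure $\mu$ we write $\mu(g)=\int g\,d\mu$. The positive constants $c,\tau$ may change from line to line. They depend only on the constants in the hypotheses and in the tuning, and $c_p$ may also depend on $p$.

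Put $\omega(u)=\sqrt{u(1-u)}$ and $\theta(u)=\arcsin\sqrt u$. We assume throughout that, for some $M$, $0<s\le1$ and $\beta\ge s$, the following hold for all $x,t\in[0,1]^d$ and $j,l\in\{1,2\}$.

\medskip
\noindent(H.1) -- $1/M\le f\le M$ and $|f(x)-f(t)|\le M|x-t|^s$.

\smallskip
\noindent(H.2) -- $F_{jx}$ is continuous and $\sup_y|\theta(F_{jx}(y))-\theta(F_{jt}(y))|\le M|x-t|^s$.

\smallskip
\noindent(H.3) -- $C_x$ is twice continuously differentiable on $(0,1)^2$, where
\[
\omega(u_j)\omega(u_l)|\partial_{jl}C_x(\bu)|\le M,\qquad
\omega(u_j)|\partial_jC_x(\bu)-\partial_jC_t(\bu)|\le M|x-t|^s .
\]
(H.4) -- For each $\bu$, the map $x\mapsto C_x(\bu)$ lies in the H\"older ball of order $\beta$ and radius $M$.

\medskip
Hypothesis (H.2) holds if the margins are $s$-H\"older in $x$ for the Hellinger distance. The first bound in (H.3) is the condition of \cite{ogv09}, also used in \cite{ps}, and it permits unbounded densities. For example, (H.3) holds for Gaussian copulas whose correlation is $s$-H\"older and bounded away from $\pm1$. Integrating the second bound gives
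\begin{equation}\label{holder}
\|C_x-C_t\|_\infty\le\pi M|x-t|^s .
\end{equation}

Let $D_x=C_x-\bar C$ and $\Gamma=\E[D_X\otimes D_X]$. Let $(\varphi_k)$ be an orthonormal basis of eigenfunctions of $\Gamma$, with eigenvalues $\lambda_k$, and put $\alpha_k(x)=\langle D_x,\varphi_k\rangle$. The \emph{principal space} $\V$ is the closed span of the $\varphi_k$ with $\lambda_k>0$. We denote its projector by $\Pi$ and put $\Pi^\perp=I-\Pi$. By (H.1) and (\ref{holder}), $D_x\in\V$ for every $x$.

Let $U_j=F_{jX}(Y_j)$ and $\bU=(U_1,U_2)$. On $(0,1)^2$ define
\[
\eta(\bu)=\II(\bU\le\bu)-C_X(\bu)-\sum_{j=1}^2\partial_jC_X(\bu)\{\II(U_j\le u_j)-u_j\},
\]
and put $\eta=0$ on the boundary. Then $|\eta|\le3$ and $\E[\eta\mid X]=0$. Let
\[
\sigma_x(\bu,\bv)=\E[\eta(\bu)\eta(\bv)\mid X=x],
\]
and let $\Sigma_x$ be the operator with this kernel. It is the covariance operator of $\CC_x$.

\head{Lemma 2.1.} We have $\|\sigma_x-\sigma_t\|_\infty\le c|x-t|^s$ and $\Var\{\CC_x(\bu)-\CC_x(\bv)\}\le c|\bu-\bv|$.

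\head{Proof.} Expand $\sigma_x(\bu,\bv)$ into nine covariances of indicators. Each is $s$-H\"older in $x$ by (\ref{holder}). Those multiplied by $\partial_jC_x(\bu)$ are bounded by $\omega(u_j)$, and likewise for $\bv$. The first claim then follows from (H.3).

At interior points, the standard deviation of the increment is at most
\[
c|\bu-\bv|^{1/2}+\sum_j\omega(u_j)|\partial_jC_x(\bu)-\partial_jC_x(\bv)|.
\]
This is $O(|\bu-\bv|^{1/2})$, because $\omega$ and $\omega(u_j)\partial_jC_x(\bu)$ are $\frac12$-H\"older (Lemma A.1). The boundary limits in Lemma A.1 show that $\sigma_x(\bu,\bu)\to0$ at the edges, so the bound extends to the closed square. \hfill$\Box$

\medskip
Thus $\CC_x$ is a Gaussian element of $\mathcal C$. So is the process $\WW_x$ in (\ref{intro}), which takes its values in $\V$ and is independent of $\CC_x-\WW_x$. Gaussian conditional expectations are linear projections, so
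\begin{equation}\label{short}
\Var\mu(\WW_x)=\inf_{\ell\in\V^\perp}\Var\{\mu(\CC_x)-\langle\ell,\CC_x\rangle\}.
\end{equation}
In the terminology of \cite{at}, the covariance of $\WW_x$ is $\Sigma_x$ shorted to $\V$.

\head{Lemma 2.2.} If $C_x$ has support $[0,1]^2$ and $\Gamma$ is not injective, then $\E\|\WW_x\|^2<\E\|\CC_x\|^2$.

\head{Proof.} The difference is $\E\|\CC_x-\WW_x\|^2\ge\E\|\Pi^\perp\CC_x\|^2$, so it suffices to show that $\Sigma_x$ is injective. Given $X=x$, the variable $\langle\ell,\eta\rangle$ equals $\int_{\bu\ge\bU}\ell(\bu)\,d\bu$ plus a continuous function of $U_1$ and a continuous function of $U_2$. If it vanishes almost surely, it vanishes on the whole square. Taking rectangular increments shows that $\ell$ integrates to zero over every rectangle, so $\ell=0$. \hfill$\Box$

\head{Example.} If every $C_t$ is exchangeable, then $\V$ contains only symmetric functions, so $\Gamma$ is not injective. Suppose also that $C_x(\bu)=u_1u_2$ at the point of interest. Then $\E\|\CC_x\|^2=1/36$. Projecting onto the symmetric functions gives
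\[
\E\|\WW_x\|^2\le\E\|\Pi\CC_x\|^2\le\tfrac12\left(\tfrac1{36}+\tfrac1{90}\right)=\tfrac7{360},
\]
a reduction of at least 30\%. For a nonconstant Farlie--Gumbel--Morgenstern family, $\V$ is spanned by $\phi=u_1u_2(1-u_1)(1-u_2)$. The variable $T=4\langle1,\CC_x\rangle$ satisfies $\E[T\CC_x]=\phi$ and $\E T^2=1/9$. Hence $\WW_x=9T\phi$ and $\E\|\WW_x\|^2=1/100$, a reduction of 64\%. The estimator below obtains these gains without being told the family.

\subsection*{3. A rank-based approach to conditional copula estimation}

Divide $[0,1]^d$ into $B$ equal cubes $J_b$ with centres $x_b$, and put $m=n/B$. Split the sample by index into two halves. Let $r_b'$ and $r_b''$ count the observations of each half with $X_i\in J_b$.

Let $\hat C_b'$ and $\hat C_b''$ be the empirical checkerboard copulas of these two groups. For a group of size $r$, the value at $(k_1/r,k_2/r)$ is the proportion of its observations whose two ranks are at most $k_1$ and $k_2$, and the other values are obtained by bilinear interpolation. An empty group is given the independence copula. With $\hat C_b=(\hat C_b'+\hat C_b'')/2$ and $\hat p_b=(r_b'+r_b'')/n$, we estimate $\bar C$ and $\Gamma$ by
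\[
\bar C_n=\sum_b\hat p_b\hat C_b,\qquad
\hat\Gamma=\sum_b\hat p_b(\hat C_b'-\bar C_n)\odot(\hat C_b''-\bar C_n).
\]

Next we smooth across cells, with a bandwidth $h$ much larger than a cell. We use nonrandom measurable weights $w_b(t)$ that reproduce polynomials of degree less than $\beta$ from their values at the $x_b$, and satisfy
\begin{equation}\label{weights}
|w_b(t)|\le\frac{c\,\II(|x_b-t|\le h)}{Bh^d},\qquad
\max_b\Big|Bh^dw_b(x)-\mathcal K\Big(\frac{x_b-x}h\Big)\Big|\to0
\end{equation}
for $t\in[0,1]^d$ and $x\in(0,1)^d$. Here $\mathcal K$ is continuous and vanishes outside the unit ball. Local polynomial weights on the grid $(x_b)$ are the usual example. The pilot estimator and its target are
\[
\tilde C_t=\sum_bw_b(t)\hat C_b,\qquad C_t^h=\sum_bw_b(t)\bar C_b,\qquad\text{where }\bar C_b=\E[C_X\mid X\in J_b].
\]
Define $\tilde C_t'$ and $\tilde C_t''$ in the same way from each half.

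The correction uses the principal components of the smoothed curves, through
\[
\hat\Gamma_h=\int_{[0,1]^d}(\tilde C_t'-\bar C_n)\odot(\tilde C_t''-\bar C_n)\,dt,\qquad
\hat A=I+\hat\Gamma_h/\rho .
\]
The operator $\hat A^{-1}$ suppresses the components whose eigenvalue is well above $\rho$ and keeps those whose eigenvalue is well below it.

To estimate $\Sigma_x$, let $L=\lfloor\log_2n\rfloor$ and divide $[0,1]^d$ into $L^d$ equal cubes. Let $\hat\Sigma_x$, with kernel $\hat\sigma_x$, be the average of
\[
\frac{r_b'r_b''}{r_b'+r_b''}\,(\hat C_b'-\hat C_b'')\otimes(\hat C_b'-\hat C_b'')\qquad(0/0=0)
\]
over those $b$ for which $x_b$ lies in the same cube as $x$. Our estimator is
\begin{equation}\label{est}
\hat C_x=\tilde C_x-\hat R_x(\tilde C_x-\bar C_n),\qquad
\hat R_x=\hat\Sigma_x(\hat\Sigma_x+\epsilon\hat A)^{-1},
\end{equation}
with $\hat R_x=0$ if $\hat A\succeq I/2$ fails. Otherwise, multiplying out verifies that
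\begin{equation}\label{push}
\hat R_x=\hat\Sigma_x^{1/2}\big(\hat\Sigma_x^{1/2}\hat A^{-1}\hat\Sigma_x^{1/2}+\epsilon I\big)^{-1}\hat\Sigma_x^{1/2}\hat A^{-1}.
\end{equation}
So the correction takes the residual of the Karhunen--Lo\`eve expansion of the pilot and uses it to predict the pilot's error. Like the estimator of \cite{ds}, $\hat C_x$ need not itself be a copula.

We let $B,h,\rho,\epsilon$ and the weights depend on $n$ only through $L$, and we compute $\hat R_x$ from the first $2^L$ observations. This convention serves to obtain statements for almost every $x$. Put $N=nh^d$. We assume throughout:

\medskip
\noindent(H.5) -- $m\asymp n^a$ and $N\asymp n^\kappa$, where
\[
\frac\kappa2<a<\kappa<\frac{2\beta+d}{2\beta+2d},\qquad a\le\frac{2s}{2s+d},\qquad
\rho\asymp\frac1{NL^{d+3}},\qquad \frac1{\log L}\le\epsilon\to0 .
\]
The rate-optimal exponent $\kappa=2\beta/(2\beta+d)$ is admissible as soon as $s>\beta d/(2\beta+2d)$. For $\beta=2$ this reads $s>d/(d+2)$, so Lipschitz margins suffice in every dimension.

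By (H.5), $(\operatorname{diam}J_b)^s\le cm^{-1/2}$. Hence, by (H.1) and (\ref{holder}), $\bar C_b$ is within $c/m$ of the Lebesgue average of $C_t$ over $J_b$. That average is within $cB^{-(\beta\wedge2)/d}=O(1/m)+o(h^\beta)$ of $C_{x_b}$. Therefore, uniformly on $[0,1]^2$,
\begin{equation}\label{bias}
C_x^h=\sum_bw_b(x)C_{x_b}+o(N^{-1/2}+h^\beta)=C_x+O(h^\beta)+o(N^{-1/2}).
\end{equation}
This is the bias one would incur by smoothing the true curves. It does not involve the margins.

\subsection*{4. Consistency, weak convergence and efficiency of the estimator}

Let $b(i)$ be the cell containing $X_i$, let $\eta_i$ be the copy of $\eta$ for observation $i$, and put $p_b=\PP(X\in J_b)$. Let $\Omega_n$ be the event that all ratios $2r_b'/(np_b)$ and $2r_b''/(np_b)$ are within $m^{-1/3}$ of $1$. Bernstein's inequality gives $\PP(\Omega_n)\to1$.

We write $\E_*$ for expectation given the labels $b(i)$, and $|Z|_p=(\E_*|Z|^p)^{1/p}$. Conditional bounds are understood to hold uniformly on $\Omega_n$ for large $n$. Given the labels, the errors $e_b'=\hat C_b'-\E_*\hat C_b'$ and $e_b''=\hat C_b''-\E_*\hat C_b''$ are all independent. The first proposition is proved in the Appendix.

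\head{Proposition 4.1.} Let $\bar\eta_b'$ be the mean of the $\eta_i$ in the group defining $\hat C_b'$. For every $p\ge2$,
\[
\|\E_*\hat C_b'-\bar C_b\|_\infty\le c/m,\qquad
\sup_\bu|e_b'(\bu)-\bar\eta_b'(\bu)|_p\le c_pm^{-2/3}.
\]
The same holds for the second half.

\medskip
With Lemma 2.1, this gives, uniformly in $b,\bu,\bv$,
\begin{equation}\label{mom}
|e_b'(\bu)|_p\le c_pm^{-1/2},\qquad
r_b'\,\E_*[e_b'(\bu)e_b'(\bv)]=\sigma_{x_b}(\bu,\bv)+O(m^{-1/6}).
\end{equation}

\head{Proposition 4.2.} In $\HH$ and in Hilbert--Schmidt norm respectively,
\begin{align*}
\bar C_n-\bar C&=\frac1n\sum_{i=1}^n(D_{X_i}+\eta_i)+O_P(1/m)+o_P(n^{-1/2}),\\
\hat\Gamma-\Gamma&=\frac1n\sum_{i=1}^n(D_{X_i}\otimes D_{X_i}-\Gamma+2D_{X_i}\odot\eta_i)+O_P(1/m)+o_P(n^{-1/2}).
\end{align*}
Suppose $a>1/2$, which is possible when $d=1$ and $s>1/2$. Then $\sqrt n(\bar C_n-\bar C,\hat\Gamma-\Gamma)$ converges to a centred Gaussian pair $(\mathbb G,Z)$ with the joint covariance of the two summands.

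\head{Proof.} Put $\bar D_b=\bar C_b-\bar C$. By Proposition 4.1,
\begin{align*}
\bar C_n-\bar C&=\sum_b\hat p_b\{\bar D_b+(e_b'+e_b'')/2\}+O(1/m),\\
\hat\Gamma+(\bar C_n-\bar C)^{\otimes2}&=\sum_b\hat p_b\{\bar D_b^{\otimes2}+\bar D_b\odot(e_b'+e_b'')+e_b'\odot e_b''\}+O(1/m).
\end{align*}
We have $\sum_b\hat p_b^2\le cm/n$. The terms $e_b'\odot e_b''$ are conditionally independent and centred, so their contribution has mean square $O(1/(nm))$. For the same reason, replacing $e_b',e_b''$ by $\bar\eta_b',\bar\eta_b''$ in the linear terms costs $O(m^{-1/3}/n)$ in mean square. Each $\eta_i$ then has a weight $n^{-1}(1+o(1))$ that depends only on the labels. Replacing it by $1/n$ costs $o_P(n^{-1/2})$.

It remains to replace $\bar D_{b(i)}$ by $D_{X_i}$. This changes each summand by $O(m^{-1/2})$. The changes are i.i.d.\ and centred, except in the quadratic term, where their mean is $\E(D_{X_i}-\bar D_{b(i)})^{\otimes2}=O(1/m)$. This proves the first expansion. That expansion shows that $(\bar C_n-\bar C)^{\otimes2}$ is negligible, and the second follows. The central limit theorem in Hilbert space gives the last claim. \hfill$\Box$

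\medskip
We now turn to the operators in (\ref{est}). Their population versions are
\[
\Gamma_h=\int_{[0,1]^d}D_t^h\otimes D_t^h\,dt,\qquad A=I+\Gamma_h/\rho,\qquad R_n=\Sigma_x(\Sigma_x+\epsilon A)^{-1},
\]
where $D_t^h=C_t^h-\bar C$. Since $D_t^h\in\V$, the operator $A$ is the identity on $\V^\perp$. The threshold $\rho$ may be far smaller than $n^{-1/2}$, so an absolute bound on $\hat\Gamma_h-\Gamma_h$ is not enough. The next lemma gives a relative bound, which takes the place of eigenvalue gaps.

\head{Lemma 4.1.} We have
\[
\delta_n:=\|A^{-1/2}(\hat A-A)A^{-1/2}\|=O_P(n^{-\tau}).
\]
For each $x$, we also have $\|\hat\sigma_x-\sigma_x\|_\infty=O_P(L^{-s})$ and, when $n=2^L$, $\E_*\tr\hat\Sigma_x\le c$.

\head{Proof.} We may take $n=2^L$. With $G=(\rho I+\Gamma_h)^{-1/2}$, we have $\delta_n=\|G(\hat\Gamma_h-\Gamma_h)G\|$.

We first bound $K_\rho=\tr(G\Gamma_hG)=\int\|GD_t^h\|^2dt$. Expand $x\mapsto D_x$ by Taylor's formula on each of $l^d$ equal cubes. By (H.4), all $D_x$ lie within $cl^{-\beta}$ of one subspace of dimension at most $cl^d$. So do all $D_t^h$, because $\sum_b|w_b(t)|\le c$. The eigenvalues of $\Gamma_h$ beyond the first $cl^d$ therefore sum to at most $cl^{-2\beta}$. Taking $l\asymp\rho^{-1/(2\beta+d)}$ gives
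\begin{equation}\label{dim}
K_\rho\le cl^d+cl^{-2\beta}/\rho\le c\rho^{-d/(2\beta+d)} .
\end{equation}

Write $\tilde C_t'-\bar C_n=D_t^h+\xi_t'+z_t'$ with $\xi_t'=\sum_bw_b(t)e_b'$, and likewise for the second half. By (\ref{mom}) and Propositions 4.1 and 4.2,
\[
\E_*\|\xi_t'\|^2\le c/N,\qquad \sup_t\|z_t'\|=O_P(m^{-1}+n^{-1/2}).
\]
For $\HH$-valued functions put $[g,g']=\int Gg_t\otimes Gg_t'\,dt$. The Cauchy--Schwarz inequality gives $\|[g,g']\|^2\le\|[g,g]\|\,\|[g',g']\|$. Moreover,
\[
\|[D^h,D^h]\|\le1,\qquad\|[\xi',\xi']\|=O_P(L^{d+3}),\qquad\|[z',z']\|=O_P(n^{-\tau}),
\]
the last because $\kappa<\min(2a,1)$. Hence every term of $G(\hat\Gamma_h-\Gamma_h)G$ containing $z'$ or $z''$ is $O_P(n^{-\tau})$. Two types of term remain.

First, $[D^h,\xi']=\sum_bv_b\otimes Ge_b'$, where $v_b=\int w_b(t)GD_t^h\,dt$. Since $\int|w_b|\le c/B$, Cauchy--Schwarz gives $\sum_b\|v_b\|^2\le cK_\rho/B$. By independence, (\ref{dim}) and (H.5),
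\[
\E_*\|[D^h,\xi']\|_{\mathcal S}^2\le\frac{cK_\rho}{Bm\rho}\le\frac cn\,\rho^{-(2\beta+2d)/(2\beta+d)}=O(n^{-\tau}).
\]
Second, $[\xi',\xi'']=\sum_{b,k}\pi_{bk}\,Ge_b'\otimes Ge_k''$, where $\pi_{bk}=\int w_bw_k$. Here $|\pi_{bk}|\le c/(B^2h^d)$ and $\sum_{b,k}|\pi_{bk}|\le c$. The summands are orthogonal under $\E_*$, so
\[
\E_*\|[\xi',\xi'']\|_{\mathcal S}^2\le\frac c{B^2h^dm^2\rho^2}=\frac c{nN\rho^2}=O(n^{-\tau}).
\]
This proves the bound on $\delta_n$.

Proposition 4.1, (\ref{mom}) and Lemma 2.1 give $\|\E_*\hat\sigma_x-\sigma_x\|_\infty\le c(L^{-s}+m^{-1/6})$, and hence the trace bound. The kernel $\hat\sigma_x$ is an average of order $B/L^d$ independent terms with bounded moments. Thus $\hat\sigma_x-\E_*\hat\sigma_x$ has $|\cdot|_p$ norm at most $c_p(L^d/B)^{1/2}$ at each point. It is also $cm$-Lipschitz on $[0,1]^4$. A union bound on a grid of mesh $n^{-2}$, with $p$ large, shows that its supremum is $O_P(n^{-\tau})$. \hfill$\Box$

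\head{Lemma 4.2.} The nonrandom sequence $\vartheta_n=\sup_x\|\Sigma_x^{1/2}\Pi A^{-1/2}\|^2$, which does not depend on $\epsilon$, tends to zero. If $\Gamma$ has finite rank, then $\|\Pi A^{-1}\|=O(\rho)$ and $\vartheta_n=O(\rho)$.

\head{Proof.} By (\ref{holder}), $\Gamma_h$ converges in norm to $\Gamma_0=\int D_t\otimes D_t\,dt$. Since $\Gamma_0\succeq\Gamma/M$, this limit is injective on $\V$. The finite-rank claims follow. In general, for $g\in\V$ and fixed $\rho_0>0$,
\[
\limsup_n\langle g,A^{-1}g\rangle\le\langle g,(I+\Gamma_0/\rho_0)^{-1}g\rangle,
\]
and the right side vanishes as $\rho_0\downarrow0$. So the contractions $A^{-1/2}\Pi$ tend strongly to zero. By Lemma 2.1, the $\Sigma_x$ form a norm-compact set of compact operators. Hence
\[
\vartheta_n=\sup_x\|A^{-1/2}\Pi\Sigma_x\Pi A^{-1/2}\|\le\sup_x\|A^{-1/2}\Pi\Sigma_x\|\to0.\qquad\Box
\]

We can now state the main result. By a \emph{loss} we mean a bounded continuous function $\Lambda:\mathcal C\to[0,\infty)$ with $\Lambda(0)=0$ and convex symmetric sublevel sets.

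\head{Theorem 4.1.} Assume (H.1)--(H.5), and put $\WW_{xn}=\sqrt{nh^d}\,(\hat C_x-C_x^h)$. There is a set $\mathcal X\subset(0,1)^d$ of full measure, equal to $(0,1)^d$ when $\Gamma$ has finite rank, for which the following hold.

\smallskip
\noindent(i) For $x\in\mathcal X$, the sequence $\WW_{xn}$ is tight in $\mathcal C$. Each limit point $\ZZ$ is centred Gaussian and satisfies, for every finite signed measure $\mu$,
\[
\Var\mu(\ZZ)\le\nu_x\Var\mu(\WW_x)\le\nu_x\Var\mu(\CC_x).
\]
In particular, $\|\hat C_x-C_x\|_\infty=O_P((nh^d)^{-1/2}+h^\beta)$.

\smallskip
\noindent(ii) Suppose that $\vartheta_n=o(\epsilon)$. This is automatic in finite rank, and it holds in any rank if $\epsilon\to0$ slowly enough. Then, for $x\in\mathcal X$,
\[
\WW_{xn}\dto\sqrt{\nu_x}\,\WW_x\qquad\text{in }\mathcal C .
\]
If $nh^{2\beta+d}\to0$, one may replace $C_x^h$ by $C_x$.

\smallskip
\noindent(iii) Let $\mathcal P$ be the class of all laws satisfying (H.1)--(H.4) with given $M,s,\beta$. For every loss $\Lambda$,
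\[
\sup_{\PP\in\mathcal P}\int_{[0,1]^d}\big\{\E\Lambda(\WW_{xn})-\E\Lambda(\sqrt{\nu_x}\,\CC_x)\big\}_+\,dx\longrightarrow0 .
\]

Part (iii) shows that, on average over $x$, the gain at a fixed law is not paid for by a loss at nearby laws.

\head{Proof.} \emph{Step 1: replacing $\hat R_x$ by $R_n$.} We have $\Sigma_x+\epsilon A\succeq\epsilon A\succeq\epsilon I$. After conjugation by $(\Sigma_x+\epsilon A)^{-1/2}$, the difference between $\hat\Sigma_x+\epsilon\hat A$ and $\Sigma_x+\epsilon A$ therefore has norm at most $\epsilon^{-1}\|\hat\sigma_x-\sigma_x\|_\infty+\delta_n$. By Lemma 4.1 and a Neumann series, the two inverses differ by $O_P(\epsilon^{-2}L^{-s})$.

An operator with a continuous kernel maps $\HH$ to $\mathcal C$, with norm at most the uniform norm of the kernel. As maps from $\HH$ to $\mathcal C$, we thus have $R_n=O(1/\epsilon)$ and $\hat R_x-R_n=O_P(\epsilon^{-2}L^{-s})=o_P(1)$. Now
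\[
\hat C_x-C_x^h=(I-\hat R_x)(\tilde C_x-C_x^h)-\hat R_xD_x^h+\hat R_x(\bar C_n-\bar C).
\]
Put $\mathbb S_n=\sqrt N\sum_bw_b(x)(e_b'+e_b'')/2$, so that $\E_*\|\mathbb S_n\|^2\le c$. By Propositions 4.1 and 4.2,
\[
\|\sqrt N(\tilde C_x-C_x^h)-\mathbb S_n\|_\infty=O_P(n^{-\tau}),\qquad\sqrt N\|\bar C_n-\bar C\|=O_P(n^{-\tau}).
\]
Hence, in $\mathcal C$,
\begin{equation}\label{dec}
\WW_{xn}=\ZZ_n-\sqrt N\hat R_xD_x^h+o_P(1),\qquad\text{where }\ZZ_n=(I-R_n)\mathbb S_n .
\end{equation}

\emph{Step 2: the correction leaves the signal unchanged.} The function $\hat R_xD_x^h$ depends on $n$ only through $L$, and $N$ varies by at most a factor $2$ for fixed $L$. So we may take $n=2^L$. The event $\mathcal E=\Omega_n\cap\{\delta_n\le1/2\}$ has probability tending to one. On it, $\hat A\succeq A/2$, and (\ref{push}) gives
\begin{equation}\label{leak}
\|\hat R_xD_x^h\|_\infty\le\epsilon^{-1}\|\hat\sigma_x\|_\infty^{1/2}\,\|\hat\Sigma_x^{1/2}\hat A^{-1}D_x^h\|.
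\end{equation}
Here we used $|\hat\Sigma_x^{1/2}g(\bu)|\le\hat\sigma_x(\bu,\bu)^{1/2}\|g\|$, which follows from the spectral decomposition.

On $\mathcal E$ we also have $\Gamma_h\preceq\rho A\preceq2\rho\hat A$, so $\hat A^{-1}\Gamma_h\hat A^{-1}\preceq4\rho I$. Let $\hat\Sigma_{(k)}$, $k\le L^d$, be the values of $x\mapsto\hat\Sigma_x$ on the $L^d$ cubes. Then
\[
\int\|\hat\Sigma_x^{1/2}\hat A^{-1}D_x^h\|^2dx\le\sum_k\tr(\hat\Sigma_{(k)}\hat A^{-1}\Gamma_h\hat A^{-1})\le4\rho\sum_k\tr\hat\Sigma_{(k)} .
\]
Define $q_L(x)=N\,\E[\|\hat\Sigma_x^{1/2}\hat A^{-1}D_x^h\|^2\,\II(\mathcal E)]$. By Lemma 4.1, $\int q_L\le cN\rho L^d\le cL^{-3}$. Therefore
\[
\mathcal X=\Big\{x\in(0,1)^d:\ \sum_LL\,q_L(x)<\infty\Big\}
\]
has full measure. In finite rank, Lemma 4.2 gives $\|\hat A^{-1}D_x^h\|^2\le4\langle D_x^h,A^{-1}D_x^h\rangle=O(\rho)$ on $\mathcal E$. Then $q_L(x)=O(L^{-d-3})$ for every $x$, and $\mathcal X=(0,1)^d$. For $x\in\mathcal X$, (\ref{leak}) yields
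\[
\sqrt N\|\hat R_xD_x^h\|_\infty=O_P(\epsilon^{-1}L^{-1/2})=o_P(1).
\]
By (\ref{dec}), it remains to study $\ZZ_n$.

\smallskip
\emph{Step 3: Gaussian approximation and tightness.} Let $\mu_n$ be any nonrandom signed measure of total variation at most $c/\epsilon$. Given the labels, $\mu_n(\mathbb S_n)$ is a sum of $O(N/m)$ independent centred terms. By (\ref{weights}) and (\ref{mom}), each has $|\cdot|_p$ norm at most $c_p\epsilon^{-1}(m/N)^{1/2}$. For $p\ge4$, the sum of their $p$-th absolute moments is therefore at most $c_pn^{-\tau p}$, with $\tau$ independent of $p$. By (\ref{mom}) and Lemma 2.1,
\begin{equation}\label{var}
\E_*\mu_n(\mathbb S_n)^2=\nu_{xn}\Var\mu_n(\CC_x)+O(n^{-\tau}),\qquad
\nu_{xn}=\frac N4\sum_bw_b(x)^2\Big(\frac1{r_b'}+\frac1{r_b''}\Big).
\end{equation}
By (\ref{weights}) and convergence of Riemann sums, $\nu_{xn}\to\nu_x$ uniformly on $\Omega_n$.

Now let $\mu$ have total variation at most $c$. Then
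\[
\mu((I-R_n)g)=\mu(g)-\langle\ell_n,g\rangle,\qquad\ell_n=(\Sigma_x+\epsilon A)^{-1}\E[\mu(\CC_x)\CC_x].
\]
Since $\|\ell_n\|\le c/\epsilon$, the preceding bounds apply to $\mu(\ZZ_n)$. Moreover, $\ell_n$ minimizes
\begin{equation}\label{Phi}
\Phi_n(\ell)=\Var\{\mu(\CC_x)-\langle\ell,\CC_x\rangle\}+\epsilon\langle\ell,A\ell\rangle .
\end{equation}
Comparison with $\ell=0$ gives
\begin{equation}\label{dom}
\Var\mu((I-R_n)\CC_x)\le\Phi_n(\ell_n)\le\Var\mu(\CC_x).
\end{equation}

Take for $\mu$ the difference of the point masses at $\bu$ and $\bv$. Rosenthal's inequality, (\ref{var}), (\ref{dom}) and Lemma 2.1 give
\[
|\ZZ_n(\bu)-\ZZ_n(\bv)|_p\le c_p(|\bu-\bv|^{1/2}+n^{-\tau}),
\]
where we may take $\tau\le1$. The increment is also at most $cn|\bu-\bv|^{1/2}$, because copulas are Lipschitz and $\sigma_x$ is $\frac12$-H\"older. Use the second bound when $|\bu-\bv|\le n^{-4}$ and the first otherwise. This gives
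\[
|\ZZ_n(\bu)-\ZZ_n(\bv)|_p\le c_p|\bu-\bv|^{\tau/4}\qquad\text{for every }p\ge4 .
\]
As $\ZZ_n(0,0)=0$, Kolmogorov's criterion proves tightness in $\mathcal C$.

By (\ref{dom}) and Lemma 2.1, the covariance kernels of $(I-R_n)\CC_x$ are bounded and equicontinuous. Along any subsequence on which they converge uniformly, Lyapunov's theorem and (\ref{var}) show that $\ZZ_n$ converges to a centred Gaussian process. Its covariance is $\nu_x$ times the limiting kernel. All bounds are uniform on $\Omega_n$, so these conclusions hold unconditionally.

\smallskip
\emph{Step 4: identification of the limit.} For $\ell\in\V^\perp$ we have $A\ell=\ell$, so the penalty in (\ref{Phi}) is $\epsilon\|\ell\|^2\to0$. By (\ref{short}),
\begin{equation}\label{lim}
\limsup_n\Phi_n(\ell_n)\le\Var\mu(\WW_x).
\end{equation}
Together with (\ref{dom}) and (\ref{bias}), this proves (i).

By (\ref{dom}), $\langle\ell_n,A\ell_n\rangle\le c/\epsilon$. If $\vartheta_n=o(\epsilon)$, it follows that
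\[
\Var\langle\Pi\ell_n,\CC_x\rangle\le\vartheta_n\langle\ell_n,A\ell_n\rangle\to0 .
\]
By (\ref{lim}), $\Pi^\perp\ell_n$ is then a minimizing sequence for (\ref{short}). Pythagoras' theorem gives
\begin{equation}\label{ms}
\mu((I-R_n)\CC_x)\to\mu(\WW_x)\qquad\text{in mean square}.
\end{equation}
With Step 3 and (\ref{bias}), this proves (ii).

\smallskip
\emph{Step 5: uniformity.} Apart from the finite-rank argument, the bounds in Steps 1--3 are uniform over $\mathcal P$. Take any sequence of sample sizes tending to infinity and any corresponding laws in $\mathcal P$. By (H.1), Lemma 2.1 and the Arzel\`a--Ascoli theorem, we can pass to a subsequence along which the values of $L$ are distinct, and $f(x)$ and $\sigma_x(\bu,\bv)$ converge uniformly.

Along it, $\sqrt{\nu_x}\,\CC_x$ converges weakly in $\mathcal C$, by Lemma 2.1. Steps 1--3 and (\ref{dom}) show that, for almost every $x$, $\WW_{xn}$ is tight and its limit points are centred Gaussian, with covariance dominated by that of this weak limit. By Anderson's inequality, the integrand in (iii) tends to zero almost everywhere. Dominated convergence completes the proof. \hfill$\Box$

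\head{Remark.} At $\kappa=2\beta/(2\beta+d)$, the rate in (i) is $n^{-\beta/(2\beta+d)}$. No estimator is uniformly faster, even with one known principal component and known margins. To see this, take $X$ and the margins uniform, and $C_t=u_1u_2+\alpha(t)\phi$ with $\phi$ as in the Example. Compare $\alpha(t)=t_1/2$ with the same function plus a smooth bump at $x$, of width $n^{-1/(2\beta+d)}$ and height $n^{-\beta/(2\beta+d)}$. The Kullback divergence between the two samples is bounded, so the two-point bound \cite[Theorem 2.2]{tsy} applies. In particular, the condition of \cite{ds} on the scores cannot be met uniformly from the observed sample.

\medskip
The next corollary returns to the finite-rank setting of \cite{ds}. Part (a) is the corrected root-$n$ statement. Part (b) treats the truncated expansion with scores that can be computed from the data.

\head{Corollary 4.1.} Suppose that $\Gamma$ has rank $K<\infty$, and let $x\in(0,1)^d$. Let $(\hat\lambda_k,\hat\varphi_k)$ be the leading eigenelements of $\hat\Gamma$, in decreasing order of the eigenvalues.

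\smallskip
\noindent(a) Suppose that $a>1/2$ and $\lambda_1>\dots>\lambda_K>0$, and choose signs so that $\langle\hat\varphi_k,\varphi_k\rangle\ge0$. If $\hat\alpha_k(x)=\alpha_k(x)+o_P(n^{-1/2})$, then, in $\HH$,
\[
\sqrt n\Big(\bar C_n+\sum_{k=1}^K\hat\alpha_k(x)\hat\varphi_k-C_x\Big)\dto
\mathbb G+\sum_{k=1}^K\alpha_k(x)\sum_{j\ne k}\frac{\langle Z\varphi_k,\varphi_j\rangle}{\lambda_k-\lambda_j}\,\varphi_j .
\]
(b) Let $\hat\Pi$ project onto the $\hat\varphi_k$ with $\hat\lambda_k>N^{-1/2}$, and put $\check C_x=\bar C_n+\hat\Pi(\tilde C_x-\bar C_n)$. Then $\sqrt N(\check C_x-C_x^h)\dto\sqrt{\nu_x}\,\Pi\CC_x$ in $\HH$. The process $\Pi\CC_x$ is the sum of $\WW_x$ and an independent Gaussian process.

\head{Proof.} At a simple nonzero eigenvalue, the normalized eigenfunction is a differentiable function of the operator, and its derivative is the inner sum in (a); see \cite{dpr}. So (a) follows from Proposition 4.2 and the delta method.

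For (b), Proposition 4.2 gives $\|\hat\Gamma-\Gamma\|+\|\bar C_n-\bar C\|=o_P(N^{-1/2})$. By Weyl's inequality, exactly $K$ components are kept with probability tending to one. By the Davis--Kahan inequality, $\|\hat\Pi-\Pi\|=o_P(N^{-1/2})$. Now
\[
\check C_x-C_x^h=\hat\Pi(\tilde C_x-C_x^h)+(I-\hat\Pi)(\bar C_n-\bar C)+(\hat\Pi-\Pi)D_x^h,
\]
and Step 3, with $R_n$ replaced by $0$, gives $\mathbb S_n\dto\sqrt{\nu_x}\,\CC_x$. Finally, $\Pi\CC_x=\WW_x+\Pi(\CC_x-\WW_x)$. \hfill$\Box$

\medskip
We finish by showing that $\WW_x$ is the efficient limit for the target $C_x^h$, for the given weights and unknown margins. Fix $x\in(0,1)^d$ and a law $\PP$ satisfying the hypotheses. Let $\mathcal G$ be the mean-square closure of $\{\langle g,\CC_x\rangle:g\in\HH\}$, and put
\[
\mathcal T=\{T\in\mathcal G:\E[T\CC_x]\in\V\}.
\]
This is the orthogonal complement in $\mathcal G$ of $\{\langle\ell,\CC_x\rangle:\ell\in\V^\perp\}$. Hence $\mu(\WW_x)$ is the projection of $\mu(\CC_x)$ onto $\mathcal T$.

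For $T\in\mathcal T$, choose $g_n\in\HH$ with $\|g_n\|\le1/\epsilon$ and $\langle g_n,\CC_x\rangle\to T$ in mean square, taking $g_n=0$ if $T=0$. For large $n$, define a law of $(Y_1,Y_2,X)$ by
\[
\frac{d\PP_{n,T}}{d\PP}=1+\chi_n(X)\langle g_n,\eta\rangle,\qquad
\chi_n(t)=\frac{\mathcal K((t-x)/h)}{\sqrt N f(x)} .
\]
It leaves the law of $X$ unchanged. Let $C^h_{x,T}$ be the value of $C_x^h$ under $\PP_{n,T}$.

\head{Theorem 4.2.} Under $\PP_{n,T}$, all conditional copulas are uniformly within $o(N^{-1/2})$ of the fixed affine space $\bar C+\V$. For every loss $\Lambda$ and all $\mathcal C$-valued estimators $C_n^*$, including those that use $\bar C$ and $\Gamma$,
\begin{equation}\label{lam}
\sup_{\mathcal F\subset\mathcal T\text{ finite}}\ \liminf_n\ \max_{T\in\mathcal F}\
\E_{n,T}\,\Lambda\big(\sqrt N(C_n^*-C^h_{x,T})\big)\ge\E\Lambda(\sqrt{\nu_x}\,\WW_x).
\end{equation}
If $x\in\mathcal X$ and $\vartheta_n=o(\epsilon)$, then $\sqrt N(\hat C_x-C^h_{x,T})\dto\sqrt{\nu_x}\,\WW_x$ under every $\PP_{n,T}$. Thus $\hat C_x$ attains the bound.

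\head{Proof.} Under $\PP_{n,T}$ and given $X=t$, the vector $\bU$, still defined with the margins of $\PP$, has distribution function $C_t+\Psi$, where
\[
\Psi(\bu)=\chi_n(t)\,\E[\II(\bU\le\bu)\langle g_n,\eta\rangle\mid X=t].
\]
This function is $z_n$-Lipschitz, with $z_n=c/(\epsilon\sqrt N)$. Its margins $\Psi_j$ vanish at $0$ and $1$. The solution of $v_j+\Psi_j(v_j)=u_j$ therefore satisfies
\[
|v_j-u_j|\le cz_n\omega(u_j)^2,\qquad v_j-u_j=-\Psi_j(u_j)+O(z_n^2).
\]
By Lemma A.1, the new conditional copula at $\bu$ is
\begin{align*}
(C_t+\Psi)(\bv)&=C_t(\bu)+\Psi(\bu)-\sum_j\partial_jC_t(\bu)\Psi_j(u_j)+O(z_n^2)\\
&=C_t(\bu)+\chi_n(t)\,\Sigma_tg_n(\bu)+O(z_n^2).
\end{align*}
By Lemma 2.1, $\Sigma_tg_n\to\E[T\CC_x]\in\V$ in $\mathcal C$, uniformly for $|t-x|\le h$. This proves the first assertion. Averaging with the weights gives
\begin{equation}\label{der}
\sqrt N(C^h_{x,T}-C_x^h)\to\dot\psi(T):=\nu_x\E[T\CC_x]=\nu_x\E[T\WW_x].
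\end{equation}

Let $S_{n,T}=\sum_i\chi_n(X_i)\langle g_n,\eta_i\rangle$. Under $\PP$, its summands are i.i.d., centred and $O(z_n)$, and $n\E\chi_n(X)^2\to\nu_x$. So the $S_{n,T}$ are jointly asymptotically normal, with covariances $\nu_x\E[TT']$. Expanding the logarithm shows that the log-likelihood ratio is $S_{n,T}-\nu_x\E T^2/2+o_P(1)$. The experiments are thus locally asymptotically normal for the inner product $\nu_x\E[TT']$ on $\mathcal T$.

Consider such experiments and a parameter with continuous linear derivative $\dot\psi$. Theorem 3.11.5 of \cite{vw} bounds the left side of (\ref{lam}) below by the expected loss of a tight centred Gaussian element whose variance at $\mu$ is the squared norm of $\dot\psi^*\mu$. By (\ref{der}), $\dot\psi^*\mu=\mu(\WW_x)$, which has squared norm $\nu_x\Var\mu(\WW_x)$. This proves (\ref{lam}).

For attainment, Proposition 4.1 gives
\[
\langle g_n,\mathbb S_n\rangle=\sum_i\gamma_i\langle g_n,\eta_i\rangle+O_P(\epsilon^{-1}m^{-1/6}),
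\]
where $\gamma_i$ is $\sqrt Nw_{b(i)}(x)/2$ divided by the size of the group containing $i$. By (\ref{weights}), $\sum_i(\gamma_i-\chi_n(X_i))^2=o_P(1)$. Only observations with $|X_i-x|\le2h$ contribute, and for these $\langle g_n,\Sigma_{X_i}g_n\rangle$ is bounded. Conditioning on the covariates shows that $S_{n,T}=\langle g_n,\mathbb S_n\rangle+o_P(1)$.

Steps 1--3 above and (\ref{ms}) now give $(\WW_{xn},S_{n,T})\dto\sqrt{\nu_x}\,(\WW_x,T)$ under $\PP$. By Le Cam's third lemma, $\WW_{xn}\dto\sqrt{\nu_x}\,\WW_x+\dot\psi(T)$ under $\PP_{n,T}$. Subtracting (\ref{der}) completes the proof. \hfill$\Box$

\begin{center}
\section*{Appendix}
\end{center}

\noindent\textbf{Lemma A.1.} For $u,v\in[0,1]$ and $\Delta=|\theta(v)-\theta(u)|$,
\begin{equation}\label{arc}
|v-u|\le\min\{\Delta,\ 2\omega(u)\Delta+\Delta^2\},\qquad
\Delta\le c\min\{|v-u|^{1/2},\ |v-u|/\omega(u)\}.
\end{equation}
For $\bu\in(0,1)^2$ and $\bv\in[0,1]^2$,
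\begin{equation}\label{taylor}
\Big|C_x(\bv)-C_x(\bu)-\sum_j\partial_jC_x(\bu)(v_j-u_j)\Big|\le c\sum_j\{\theta(v_j)-\theta(u_j)\}^2,
\end{equation}
and the same holds for $\bar C_b$. The function $\omega(u_j)\partial_jC_x(\bu)$ is $\frac12$-H\"older in $\bu$, uniformly in $x$. Finally, $\partial_1C_x(\bu)$ tends to $0$ as $u_2\to0$ and to $1$ as $u_2\to1$, and symmetrically for $\partial_2C_x$.

\head{Proof.} The first inequality is Taylor's formula for $\sin^2$. For the second, write
\[
|v-u|=\sin\Delta\,\sin(\theta(u)+\theta(v)),
\]
and note that the last factor is at least $\max\{\sin\Delta,\omega(u)\}$.

By (H.3), the function $Q(\mathbf z)=C_x(\sin^2z_1,\sin^2z_2)$ has a bounded Hessian on $(0,\pi/2)^2$. So does $Q(\mathbf z)-\sum_j\partial_jC_x(\bu)\sin^2z_j$, whose gradient vanishes at $z_j=\theta(u_j)$. This gives (\ref{taylor}), and averaging over $x$ gives it for $\bar C_b$.

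The gradient of $Q$ is Lipschitz and extends to the closed square. Its components are $2\omega(u_j)\partial_jC_x(\bu)$. The remaining claims follow from (\ref{arc}) and the boundary values of a copula. \hfill$\Box$

\head{Proof of Proposition 4.1.} Given the labels, the group consists of $r\asymp m$ i.i.d.\ observations from the law conditional on $X\in J_b$. We number them $1,\dots,r$ and compute under this law. Only interior points $\bu$ need to be considered.

Let $\bar F_j=\E F_{jX}$ and $V_j=\bar F_j(Y_j)$. The $V_j$ are uniform, and almost surely the $V_{ji}$ have the same ranks as the $Y_{ji}$. Let $H$ be the distribution function of $\bV=(V_1,V_2)$. The value $\bar F_j(y)$ lies between the extreme values of $F_{jt}(y)$ on $J_b$, so (H.2) gives
\begin{equation}\label{close}
|\theta(F_{jt}(y))-\theta(\bar F_j(y))|\le cm^{-1/2}\quad(t\in J_b),\qquad|\bU-\bV|\le cm^{-1/2}.
\end{equation}

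\emph{Pooling within a cell.} Let $y_j$ be the largest solution of $\bar F_j(y)=u_j$, and put $\zeta_j=F_{jX}(y_j)$. Then $H(\bu)=\E C_X(\zeta_1,\zeta_2)$ and $\E\zeta_j=u_j$. By (\ref{taylor}) and (\ref{close}),
\[
H(\bu)-\bar C_b(\bu)=\sum_j\E\big[\{\partial_jC_X(\bu)-\partial_jC_{x_b}(\bu)\}(\zeta_j-u_j)\big]+O(1/m).
\]
The first factor is bounded by $\min\{1,cm^{-1/2}/\omega(u_j)\}$. By (\ref{arc}), the second is bounded by $c\{\omega(u_j)m^{-1/2}+m^{-1}\}$. Hence
\begin{equation}\label{pool}
\|H-\bar C_b\|_\infty\le c/m .
\end{equation}

\emph{The bias.} Let $u_j=k_j/r$ with $1\le k_j\le r-1$, and let $\tilde v_j$ be the $k_j$-th smallest of $V_{j2},\dots,V_{jr}$. The rank of $V_{j1}$ is at most $k_j$ exactly when $V_{j1}<\tilde v_j$. By exchangeability, $\E\hat C_b'(\bu)=\E H(\tilde v_1,\tilde v_2)$.

The beta variable $\tilde v_j$ has mean $u_j$ and variance $\omega(u_j)^2/(r+1)$. Replace $H$ by $\bar C_b$ using (\ref{pool}), and apply (\ref{taylor}). The linear term has mean zero, and by (\ref{arc}) the remainder has mean $O(1/m)$. This proves the bias bound on the grid. It extends to all $\bu$ because copulas are Lipschitz.

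\smallskip
\emph{The linear term.} We adapt the usual oscillation argument for empirical copulas; see \cite{segers}. Let $H_r$ be the empirical distribution function of the $\bV_i$. Put $k_j=\lceil ru_j\rceil$, and let $\hat v_j$ be the $k_j$-th smallest of $V_{j1},\dots,V_{jr}$. Then $\hat C_b'(\bu)=H_r(\hat\bv)+O(1/m)$.

The Kullback divergence between Bernoulli laws of parameters $u$ and $v$ is at least $-2\log\cos\Delta\ge\Delta^2$, with $\Delta$ as in Lemma A.1. Chernoff's bound therefore gives, as in \cite{oka},
\[
\PP\big(|\theta(\hat v_j)-\theta(k_j/r)|>z\big)\le2e^{-rz^2}.
\]
Outside an event of probability at most $c\exp(-m^{1/5}/c)$, we thus have
\begin{equation}\label{quant}
|\hat v_j-u_j|\le|\theta(\hat v_j)-\theta(u_j)|\le cm^{-2/5}.
\end{equation}

Put $\mathbb U(\bv)=r^{-1}\sum_i\II(\bU_i\le\bv)-\bar C_b(\bv)$, with margins $\mathbb U_1,\mathbb U_2$. If $|\bv-\bv'|\le cm^{-2/5}$, then by (\ref{close}) the variable $\II(\bV\le\bv)-\II(\bU\le\bv')$ has variance $O(m^{-2/5})$. Apply Bernstein's inequality on a grid of mesh of order $1/m$, and use monotonicity between grid points. Outside an event of probability at most $cm^4\exp(-m^{1/15}/c)$, we obtain
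\[
|(H_r-H)(\bv)-\mathbb U(\bv')|\le cm^{-2/3}\qquad\text{for all such }\bv,\bv' .
\]
Applied to the margins, this gives $\hat v_j-u_j=-\mathbb U_j(u_j)+O(m^{-2/3})$. Applied to $(\hat\bv,\bu)$, and combined with (\ref{pool}), (\ref{taylor}) and (\ref{quant}), it gives
\[
\hat C_b'(\bu)-\bar C_b(\bu)=\mathbb U(\bu)-\sum_j\partial_j\bar C_b(\bu)\,\mathbb U_j(u_j)+O(m^{-2/3}).
\]
All terms are bounded, so the remainder is $O(m^{-2/3})$ in every $L^p$.

The linear expression on the right differs from $\bar\eta_b'(\bu)$ by the average of
\[
(C_{X_i}-\bar C_b)(\bu)+\sum_j(\partial_jC_{X_i}-\partial_j\bar C_b)(\bu)\{\II(U_{ji}\le u_j)-u_j\}.
\]
These variables are i.i.d., bounded and centred. By (H.3) and (\ref{holder}), their variance is $O(1/m)$. Bernstein's inequality bounds the $L^p$ norm of their average by $c_p/m$. Subtracting the bias completes the proof. \hfill$\Box$

\end{document}
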